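# A One-Invariant Convergence Proof for the Adaptive Derivative Follower

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The improved adaptive derivative follower (i-ADF) of van Bragt, Somefun, Kutschinski and La Poutré sets prices by comparing successive profits. Their main theorem concerns a static profit function. If the algorithm passes a local optimum and then turns, and the function is unimodal within two step-sizes of that optimum, then the price converges to it. We prove this theorem, for all admissible parameters, by following one quantity: the signed number of steps that separates the price from the optimum. A single invariant replaces the original lemmas on overshoot and waiting time, and it also gives a geometric error bound. Short proofs of the two other propositions of the same paper are included.

*Keywords and Phrases:* dynamic pricing, derivative follower, adaptive step-size, unimodal function, invariant

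## 1. Introduction

An on-line seller can revise a price in every trading period, but may observe little besides the resulting profit. The derivative follower (DF) is a pricing rule for this situation (see, e.g., [4]). It keeps moving the price in one direction, and reverses when the profit falls. To settle at an optimum it must shorten its steps, whereas to reach a distant optimum quickly it must lengthen them.

These two demands can conflict. Dasgupta and Das [3] lengthen the step after every gain and shorten it after every loss. Van Bragt, Somefun, Kutschinski and La Poutré [2] showed that the deterministic version of this rule, the s-ADF, can oscillate with growing amplitude. Their remedy, the i-ADF, waits five steps after a reversal before it accelerates. Their main theoretical result [2, Proposition 1] is the local convergence of the i-ADF on static, locally unimodal profit functions.

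The argument in [2], which is the only earlier one we know, has several layers. A case analysis of three successive prices bounds the overshoot at a turn. A second lemma uses this bound to limit the time until the next turn, and a third excludes successive turns. An induction over the turns is then indicated. The lemmas are stated for functions that are unimodal on the whole line, so one must still check that the prices stay in the interval where unimodality is assumed.

Our proof examines one step at a time. Let $u$ be the signed distance to the optimum, measured in steps, and let $w$ be the number of steps since the latest turn. We show that every step preserves
$$-1\le u\le 4-w.$$
There are just two cases, since the profit either falls or does not. This inequality confines the prices to the interval, prevents acceleration, forces frequent turns, and bounds the error.

The ingredients have precedents. Locating a peak by comparing two function values is the principle of Kiefer's search method [5]. Auger and Hansen [1] divide the distance to the optimum by the step-size in their analysis of randomized search. The same ratio occurs in [2], in the analysis of the s-ADF. The numerical reason for waiting five steps, and the observation that excludes successive turns, are also due to [2]. Our contribution is the invariant and the resulting proof, together with shorter proofs of the other two propositions of [2]. No result from the cited papers is assumed.

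Section 2 describes the algorithms. Section 3 states the results and explains why they hold, and Section 4 draws conclusions. The appendices contain the correspondence with the original pseudo code and the complete proofs.

## 2. The Pricing Model

### 2.1 The DF algorithm

The profit $f(x)$ depends on a price $x\in\mathbb R$ and does not depend on time. We call $f$ *unimodal* on an interval, with *peak* $x_g$, if on that interval it increases strictly up to $x_g$ and decreases strictly from $x_g$ on. Continuity is not required.

A DF starts from two distinct prices $x(0)$ and $x(1)$. Its step-size at time $n\ge1$ is $\sigma(n)=|x(n)-x(n-1)|$. Time $n\ge 1$ is a *turn* if $f(x(n))<f(x(n-1))$. The next price is given by
$$x(n+1)-x(n)=\lambda(n)\,\bigl(x(n)-x(n-1)\bigr),$$
where the multiplier $\lambda(n)$ is negative at turns and positive at all other times.

The DF *passes $x_g$ and turns at time $t$* if, for some $p\ge 1$, the point $x_g$ lies between $x(p-1)$ and $x(p)$, and $t$ is the first turn at or after $p$. Throughout, "between" includes the endpoints.

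### 2.2 Two adaptive step-size rules

**The i-ADF** This algorithm has parameters $1<\alpha\le2$ and $\beta,\gamma>1$. Its multipliers are as follows.

| Rule | Situation at time $n$ | $\lambda(n)$ |
|---|---|---|
| wait | no turn at $n$, but a turn among $n-4,\dots,n-1$ | $1$ |
| accelerate | no turn among $n-4,\dots,n$ | $\beta$ |
| retrace | a turn at $n=1$ | $-1$ |
| widen | turns at both $n-1$ and $n$ | $-\gamma$ |
| shrink | any other turn at $n$ | $-1/\alpha$ |

**The s-ADF** This algorithm has one parameter $\epsilon>1$. It takes $\lambda(n)=-1/\epsilon$ at turns and $\lambda(n)=\epsilon$ otherwise.

### 2.3 The multi-variable i-ADF

A price schedule has several variables, which the multi-variable i-ADF modifies one after another. We call one visit to a variable an *activation*. If the first step of an activation lowers the profit, that step is undone, and the activation restarts in the opposite direction with the same step-size.

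The variable then moves in one direction, with steps of lengths $s_1,s_2,\dots$, until the profit falls. If this happens at step $m$, the activation ends with a step of length $s_m/\alpha$ backwards. Every activation except the very first begins during a waiting period, so that
$$s_1=s_2=s_3=s_4,\qquad s_{j+1}=\beta s_j\quad(j\ge4). \tag{2.1}$$
The parameters may differ from one variable to another.

## 3. Results

### 3.1 Convergence of the i-ADF

The propositions are numbered as in [2]. The first is the main theorem, to which we add an error bound.

**Proposition 1** *Let the i-ADF pass $x_g$ and turn at time $t$. Assume that $f$ is unimodal, with peak $x_g$, on $I=[x_g-2\sigma(t),\,x_g+2\sigma(t)]$. Then $x(n)\to x_g$. More precisely, for all $n\ge t$ we have $x(n)\in I$ and*
$$|x(n)-x_g|\le 4\,\sigma(t)\,\alpha^{-\lfloor (n-t)/5\rfloor}.$$

To see the idea, define
$$u(n)=\frac{x_g-x(n)}{x(n+1)-x(n)},\qquad\text{so that}\qquad u(n+1)=\frac{u(n)-1}{\lambda(n+1)}. \tag{3.1}$$
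Thus $u(n)$ is the position of the peak on a scale where the current price is $0$ and the next price is $1$. While the algorithm waits, $u$ counts down by one per step, and once $u\le0$ the next step must end in a turn. Shrinking resets the counter to $\alpha(1-u)\le 2\alpha\le4$. The countdown therefore always expires before the algorithm may accelerate. The proof is in Appendix 2.

### 3.2 Divergence of the s-ADF

The same quantity shows what goes wrong without a waiting period.

**Proposition 2** *Let $f$ be unimodal on $\mathbb R$ and symmetric about its peak $x_g$. Suppose that the s-ADF starts with $u(0)=\theta$, where $\frac12\le\theta<1$ and $\theta\le\epsilon/2$. Then, for all integers $m\ge0$,*
$$|x(3m)-x_g|\ge\tfrac12\,\sigma(1)\,\epsilon^m.$$

Taking $m=2\lfloor t/6\rfloor$ gives the bound in [2]. The reason for the growth is that three steps replace $\theta$ by $1-\theta/\epsilon$ and multiply the step-size by $\epsilon$.

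### 3.3 Progress of the multi-variable i-ADF

**Proposition 3** *Consider any activation except the very first. Let its parameters $1<\alpha\le 2$ and $\beta>1$ satisfy*
$$2\alpha>\beta^2(\alpha-1)+\beta. \tag{3.2}$$
*Assume that the profit is unimodal on $\mathbb R$ in the active variable, with the other variables held fixed. If the active variable starts at distance $\Delta\ge2s_1$ from the peak, then it ends at distance less than $\Delta$ from the peak.*

The statement in [2] also assumes $\alpha>(\alpha-1)\beta$, which follows from the conditions above. Its proof there separates three geometric configurations, and divides the last according to the number of steps taken. We use one estimate instead: the overshoot is smaller than the distance covered before the peak is passed.

## 4. Conclusions

The local convergence of the i-ADF on a static profit function follows from one inequality between the distance to the peak, measured in steps, and the time since the latest turn. The argument covers all five step-size rules, uses unimodality only on the interval specified in [2], and gives a geometric rate. Like the original theorem, it makes no claim about profit functions that change over time.

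# APPENDICES

## 1. Technical description of the i-ADF

The table in Section 2.2 restates Algorithm 2 of [2], with starting time $0$. That algorithm computes $\sigma(n+1)$ from the profits at times $n-1$ and $n$. Its lines 2 and 3 are *accelerate*, line 4 is *wait*, line 6 is *retrace*, line 7 is *widen*, and line 8 is *shrink*. If the latest turn was at time $r$, line 3 requires $n+1-r>5$, which means $r\le n-5$.

In the multi-variable algorithm, a turn at time $r$ is followed by one backward step, and the next variable takes over at time $r+1$. Its steps at times $r+2,\dots,r+5$ fall in the waiting period, which gives (2.1). An undone first step does not affect this count, because [2] resets the clock in that case. The very first activation, which has index $k=0$, is also excluded from Proposition 3 in [2].

## 2. Proofs

**Proof of Proposition 1.** Put $s=\sigma(t)$. Unimodality is used through two observations.

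**(A)** Let $x(n),x(n+1)\in I$. If $u(n)\le0$, the step leads away from the peak, so $n+1$ is a turn. If $u(n)\ge1$, the step approaches the peak without going beyond it, so $n+1$ is not a turn.

**(B)** Let $n$ be a turn, with $x(n-1),x(n)\in I$ and $\sigma(n+1)\le\sigma(n)$. Then $x(n+1)$ lies between $x(n-1)$ and $x(n)$. Its profit is therefore at least the smaller of their profits, which is $f(x(n))$. So $n+1$ is not a turn.

For $n\ge t$, let $w(n)$ be the time since the latest turn, with $w(n)=0$ if $n$ is a turn. We prove by induction on $n\ge t$ that
$$-1\le u(n)\le4-w(n),\qquad \sigma(n+1)\le\sigma(n)\le s,\qquad x(n-1),x(n)\in I. \tag{$*$}$$

*Induction step.* Assume $(*)$ at $n$. If $u(n)\ge1$, then $x(n+1)$ lies between $x(n)$ and $x_g$. Otherwise $|x(n+1)-x_g|=(1-u(n))\,\sigma(n+1)\le2s$. Hence $x(n+1)\in I$, and (A) applies.

(a) *Time $n+1$ is not a turn.* Then $u(n)>0$ by (A), so $w(n)<4$ and $w(n+1)\le4$. The algorithm therefore waits. The step-size is unchanged, $u$ falls by one and $w$ rises by one. Since $u(n+1)>-1$, this preserves $(*)$.

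(b) *Time $n+1$ is a turn.* Then $u(n)<1$ by (A), and $n$ is not a turn by (B). The algorithm therefore shrinks. Thus $u(n+1)=\alpha(1-u(n))\in(0,4]$ and $w(n+1)=0$, which preserves $(*)$.

*Start of the induction.* Let $p$ be the time of passing, as in Section 2.1. Then $u(p-1)\in[0,1]$ and $\sigma(p)\le\dots\le\sigma(t)=s$, so $x(p-1)$ and $x(p)$ are within $s$ of $x_g$. If $t>p$, then $x(p+1)\in I$ and $u(p)\in[-1,0]$ by (3.1), so $t=p+1$ by (A). In either case,
$$x(t-1),x(t)\in I\qquad\text{and}\qquad |u(t-1)|\le1.$$
If the algorithm shrinks or retraces at $t$, then $\sigma(t+1)\le s$, and (3.1) gives $u(t)\in[0,4]$. This is $(*)$ at $t$.

It remains to exclude widening at $t$. In that event $t-1$ is a turn, so $t=p$. Take the least $r<t$ such that $r,\dots,t$ are all turns. The algorithm widens at $r+1,\dots,t$, and each widened step covers the step before it. Hence $x(r)$ and $x(r+1)$ lie between $x(t-1)$ and $x(t)$, and so within $s$ of $x_g$. At $r$ the algorithm shrinks or retraces, so
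$$|x(r-1)-x(r+1)|\le(\alpha-1)\,\sigma(r+1)\le s.$$
Thus $x(r-1)\in I$, and (B) shows that $r+1$ is not a turn, a contradiction.

*Convergence.* By case (a), $w$ never exceeds $4$, so any five consecutive times after $t$ include a turn. Each such turn divides the step-size by $\alpha$, and the step-size is otherwise constant. Since $|u(n)|\le 4$,
$$|x(n)-x_g|=|u(n)|\,\sigma(n+1)\le4s\,\alpha^{-\lfloor(n-t)/5\rfloor}.$$

QED

**Proof of Proposition 2.** By symmetry and unimodality, $n+1$ is a turn exactly when $|u(n)-1|>|u(n)|$, that is, when $u(n)<\frac12$. Hence (3.1) gives, successively,
$$u(1)=\frac{\theta-1}{\epsilon}<0,\qquad u(2)=\epsilon+1-\theta>1,\qquad u(3)=1-\frac\theta\epsilon.$$
The three multipliers are $\epsilon$, $-1/\epsilon$ and $\epsilon$, so $\sigma(4)=\epsilon\,\sigma(1)$. Moreover,
$$\frac12\le u(3)\le1-\frac1{2\epsilon}\le\frac\epsilon2,$$
where the last inequality is $(\epsilon-1)^2\ge0$. So $u(3)$ again satisfies the assumptions on $\theta$. By induction, $u(3m)\ge\frac12$ and $\sigma(3m+1)=\epsilon^m\sigma(1)$. The product of these two quantities is $|x(3m)-x_g|$.

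QED

**Proof of Proposition 3.** Put $L=1+\beta(1-1/\alpha)$. Condition (3.2) rearranges to $L(\beta-1)<1$. Since $L>1$, this gives $\beta<2$, and then $\alpha\le2$ gives $L<2$.

Let $S_j=s_1+\dots+s_j$, with $s_j$ defined for all $j$ by (2.1). Then
$$L\,s_{j+1}<S_j\qquad\text{for all } j\ge2.$$
For $j=2$ this says $L<2$. When $j$ increases by one, the right side grows by $s_{j+1}$, while the left side grows by at most $L(\beta-1)s_{j+1}<s_{j+1}$.

Choose coordinates in which the variable starts at $0$ and the peak is at $\Delta$. A first step to the left loses profit and is undone, so the variable moves through $S_1,S_2,\dots$. Let $j$ be the largest index with $S_j\le\Delta$. We have $j\ge2$, because $S_2=2s_1\le\Delta$.

The first $j$ steps raise the profit, and step $j+2$, if taken, lowers it. The turn thus occurs at step $j+1$ or $j+2$. After the backward step, the final position $y$ is
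$$S_j+(1-1/\alpha)s_{j+1}\qquad\text{or}\qquad S_j+s_{j+1}+(1-1/\alpha)s_{j+2}.$$
In both cases $0<y\le S_j+L\,s_{j+1}<2S_j\le2\Delta$. Hence $|y-\Delta|<\Delta$.

QED

## References

1. A. Auger and N. Hansen. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM Journal on Optimization*, 26(3):1589–1624, 2016. arXiv:1310.7697.
2. D.D.B. van Bragt, D.J.A. Somefun, E. Kutschinski, and J.A. La Poutré. An algorithm for on-line price discrimination. Report SEN-R0213, CWI, Amsterdam, July 2002.
3. P. Dasgupta and R. Das. Dynamic pricing with limited competitor information in a multi-agent economy. In *Cooperative Information Systems (CoopIS 2000)*, Lecture Notes in Computer Science, pages 299–310. Springer-Verlag, 2000.
4. A.R. Greenwald and J.O. Kephart. Shopbots and pricebots. In *Proceedings of the 16th International Joint Conference on Artificial Intelligence*, pages 506–511, 1999.
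5. J. Kiefer. Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society*, 4:502–506, 1953.
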